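# A Tight Memory–Lookup Tradeoff for Single Counts from Forests of Irredundant Caches

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse *AD*tree on $M$ binary attributes stores at most $2^M$ of the $3^M$ conjunctive counts and recovers the rest by subtraction. This paper studies what the saving costs when a single count is wanted. We consider datasets in which every possible record occurs, and answers that are linear combinations of cached linear statistics. An *AD*tree may then need $2^M$ lookups for one count. We show that the optimal worst-case cost with $2^M$ statistics is $\Theta((4/3)^M)$.

Our main result is a sharp inequality, valid for all arities and over every field, that limits how many queries a linearly independent family of statistics can answer cheaply. It settles the tradeoff for *forests*: collections of such families in which each query is answered from one family. For binary attributes and fixed $0\le\tau\le 1/3$, the smallest forest answering every query in $2^{\tau M}$ lookups has size $3^M2^{(\tau-H(\tau))M}$, up to a factor polynomial in $M$, where $H$ is binary entropy. In particular, the exponent of the folklore $2^{M/3}$ method is optimal among forests of size $2^{M+o(M)}$.

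We also treat arbitrary sets of conjunctive counts, shared freely among queries. For these our memory lower bound is weaker by about a factor of the number of lookups, and we leave that gap open.

## 1. The Cost of a Single Count

Moore and Lee (1998) describe two caches for counting. The dense *AD*tree holds the answer to every conjunctive query. The sparse *AD*tree drops the subtree of the most common value (MCV) at each branching, since its counts follow from the others. They show that this slows the construction of a whole contingency table only slightly, and remark in their Section 3 that the same holds for individual counts.

Individual counts behave differently. A table spreads the work of subtraction over many entries, whereas one count may have to pay for all of it. We ask how far a better choice of cached numbers can reduce this cost.

### 1.1 Queries and statistics

There are $M\ge1$ attributes, with arities $n_1,\dots,n_M\ge2$. The *symbols* of attribute $i$ are $\Sigma_i=\{1,\dots,n_i,*\}$, where $*$ means "don't care". A *query* is a string $q\in\Sigma=\Sigma_1\times\dots\times\Sigma_M$. Write

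$$N=\prod_i n_i,\qquad Q=\prod_i(n_i+1),\qquad n_J=\prod_{i\in J}n_i\quad\text{for }J\subseteq\{1,\dots,M\}.$$

There are $N$ possible records and $Q$ queries. We study the case in which all $N$ records occur, which is the worst case in Moore and Lee's Appendix A.

Fix a field $\mathbb F$, such as the rationals. A *statistic* is a function from possible records to $\mathbb F$, and its cached value is its sum over the dataset. The statistics form the space $V=V_1\otimes\dots\otimes V_M$, where $V_i=\mathbb F^{n_i}$. In $V_i$, let $e_1,\dots,e_{n_i}$ be the unit vectors and put

$$e_*=e_1+\dots+e_{n_i}.\tag{1}$$

Any $n_i$ of these $n_i+1$ vectors are a basis of $V_i$. The count of $q$ is the value of the statistic $e_q=e_{q_1}\otimes\dots\otimes e_{q_M}$.

### 1.2 Caches and forests

A *cache* is a finite set $B$ of statistics, which need not be counts. The number of *lookups* for $q$, written $\mathrm{cost}_B(q)$, is the least number of members of $B$ whose span contains $e_q$. It is infinite if $B$ does not span $e_q$. The cache may be chosen after inspecting the data.

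A cache is *irredundant* if it is linearly independent. This expresses Moore and Lee's principle of storing nothing that can be deduced.

A *forest* is a list of irredundant caches $B_1,\dots,B_K$, of any sizes. Its size is $\sum_r|B_r|$, and it answers $q$ in $\min_r\mathrm{cost}_{B_r}(q)$ lookups. Each query may choose its member of the forest, but may not mix members.

A sparse *AD*tree is a forest with one member. A dense *AD*tree is a forest of $Q$ singletons. A collection of materialized DataCube views, with each count summed from one view, is also a forest.

### 1.3 The tradeoff

Let $S(t)$ be the least size of a forest that answers every query in at most $t$ lookups, and define

$$\Lambda(t)=\sum_{J:\ n_J\le t}\frac1{n_J}.$$

We will prove, for all arities and all integers $t\ge1$, that

$$\frac{Q}{2\Lambda(2t-1)}\ \le\ S(t)\ \le\ (1+\ln Q)\,\frac{Q}{\Lambda(t)}.\tag{2}$$

If all arities equal $k$ and $t$ is a power of $k$, then $\Lambda(2t-1)=\Lambda(t)$, so the two sides differ by a factor of $O(\log Q)$. Table 1 shows the binary case.

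| Lookups | Smallest forest (tight) | Any set of counts (lower bound) |
|---|---|---|
| $1$ | $3^M$ | $3^M$ |
| $2^{0.05M}$ | $2.547^M$ | $2.460^M$ |
| $2^{0.1M}$ | $2.323^M$ | $2.167^M$ |
| $2^{0.2M}$ | $2.089^M$ | $2^M$ |
| $2^{M/3}$ | $2^M$ | $2^M$ |

Table 1: Memory for binary attributes. Bases are rounded and polynomial factors are omitted.

Sections 2 and 3 give the constructions. Section 4 gives the lower bound in (2), which is the main contribution. Section 5 considers caches that are not forests.

## 2. Lookup Reduction I: Choosing What to Omit

An *omission tree* is built one attribute at a time. Its root is the empty string. A node $\beta$ of length $i-1<M$ names one *omitted symbol* $z(\beta)\in\Sigma_i$, and has a child $\beta s$ for every other symbol $s\in\Sigma_i$. The $N$ leaves are queries, and we cache their counts.

The leaves form a basis of $V$. Indeed, suppose the nodes of length $i-1$ give a basis of $V_1\otimes\dots\otimes V_{i-1}$. The children of $\beta$ give a basis of $e_\beta\otimes V_i$, and the direct sum of these spaces is $V_1\otimes\dots\otimes V_i$.

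To answer $q$, we call the following procedure at the root. The variable $v$ ranges over values, excluding $*$.

> **Count**$(q,\beta)$
> - If $\beta$ is a leaf, return its cached count.
> - Let $i:=|\beta|+1$.
> - If $q_i\ne z(\beta)$, return **Count**$(q,\beta q_i)$.
> - If $q_i=z(\beta)=*$, return $\sum_v$ **Count**$(q,\beta v)$.
> - Otherwise return **Count**$(q,\beta *)-\sum_{v\ne q_i}$ **Count**$(q,\beta v)$.

Correctness follows from (1). No leaf is reached twice, so the leaves reached are exactly the terms in the unique expansion of $e_q$.

The sparse *AD*tree is the omission tree in which $z(\beta)$ is always the MCV. Moving on to a later Vary node corresponds to taking the $*$ child. If value 1 is the most common in every context, the query $11\dots1$ reaches all $N$ leaves.

Varying the omitted symbol evens out the costs. For two binary attributes, the plain table $\{11,12,21,22\}$ answers the nine queries at costs

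$$1,1,1,1,2,2,2,2,4.\tag{3}$$

The omission tree with leaves $\{11,12,21,2*\}$ answers them at costs

$$1,1,1,1,2,2,2,3,3.\tag{4}$$

With many attributes the improvement is exponential.

**Theorem 1.** *Let $P=\prod_i 2n_i/(n_i+1)$ and $k=\max_i n_i$. Some omission tree answers every query in $O(k^2\log k)\cdot P$ lookups. Every cache of $N$ statistics needs at least $P$ lookups on average over the queries. For binary attributes, the optimal worst-case cost with $2^M$ statistics is therefore $\Theta((4/3)^M)$.*

The tree is constructed in Appendix B, and the lower bound is derived in Section 4.1.

## 3. Lookup Reduction II: Forests

For $z\in\Sigma$, the *product tree* $K_z$ omits $z_i$ at every node of length $i-1$. We identify it with its set of leaves,

$$K_z=\{q:\ q_i\ne z_i\text{ for all }i\}.$$

The plain table is $K_{*\dots*}$. Let $J(q,z)=\{i:q_i=z_i\}$. The procedure **Count** branches exactly at these positions, so

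$$\mathrm{cost}_{K_z}(q)=n_{J(q,z)}.\tag{5}$$

For fixed $z$, exactly $N/n_J$ queries have $J(q,z)=J$. The same holds with the roles of $q$ and $z$ exchanged.

For binary attributes, take the three constant strings $z$. In any query some symbol occurs at most $M/3$ times, so these three trees answer every query in at most $2^{M/3}$ lookups. This is the folklore method, discussed in Section 6.1. More trees give a smaller cost.

**Theorem 2.** *For every integer $t\ge1$, some forest of product trees has size at most $(1+\ln Q)Q/\Lambda(t)$ and answers every query in at most $t$ lookups.*

*Proof.* By (5), a uniformly random $z$ serves a given query within $t$ lookups with probability

$$p=N\Lambda(t)/Q.\tag{6}$$

Choose $K=\lfloor(\ln Q)/p\rfloor+1$ strings independently. The expected number of unserved queries is at most $Qe^{-pK}<1$, so some choice serves them all. Since $p\le1$, the size $KN$ is at most $(1+\ln Q)N/p$. ∎

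## 4. The Limit for Forests

Theorem 2 uses only the simplest trees. A forest could also use context-dependent omissions, partial trees, parities, or arbitrary weighted sums. The next theorem bounds what all of these can achieve. Write $y_+=\max(y,0)$, with $(-\infty)_+=0$.

**Theorem 3.** *For every irredundant cache $B$, over any field, and every real $T>0$,*

$$\sum_{q\in\Sigma}\bigl(T-\mathrm{cost}_B(q)\bigr)_+\ \le\ |B|\sum_{J\subseteq\{1,\dots,M\}}\Bigl(\frac T{n_J}-1\Bigr)_+.\tag{7}$$

*Every product tree attains equality, for all $T$ at once.*

To interpret (7), suppose that each query could be answered elsewhere at price $T$. The left side is the total saving provided by $B$. The theorem says that, at every price, the plain table gives the greatest saving per stored number.

The proof is in Appendix A. Its idea is as follows. Extend $B$ to a basis. A nonzero determinant matches this basis with the queries of any $K_z$, so that each query is matched to a statistic it reads. We choose these matchings so that the $i$th symbol of each statistic's partner depends only on $z_1,\dots,z_i$. A cheap query must be matched with the same statistic for many strings $z$. Having to commit to one symbol at a time limits how often this can happen.

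### 4.1 Consequences for one tree

Let $B$ be a basis of $V$. The sum of its $m$ smallest costs is

$$\max_{T>0}\Bigl[mT-\sum_q(T-\mathrm{cost}_B(q))_+\Bigr].$$

Theorem 3 thus shows that, *for every $m$, the $m$ cheapest queries of any basis cost at least as much in total as the $m$ cheapest queries of the plain table*. Lists (3) and (4) are an example.

For $m=Q$, the total for the plain table is $\sum_J(N/n_J)\,n_J=2^MN$. The average cost in any basis is therefore at least $2^MN/Q=P$. A cache of $N$ statistics that is not a basis fails to answer some query. This proves the lower bound in Theorem 1.

### 4.2 Consequences for forests

**Theorem 4.** *Let $t\ge1$ be an integer. Every forest that answers all queries in at most $t$ lookups has size at least $Q/(2\Lambda(2t-1))$.*

*Proof.* Sum (7), with $T=2t$, over the members of the forest. Each query contributes at least $t$ to the left side. Each stored statistic contributes at most $2t\Lambda(2t-1)$ to the right side. ∎

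This completes the proof of (2).

For binary attributes, let $p_j=\Pr[\mathrm{Binomial}(M,1/3)\le j]$. Then (2) becomes

$$\frac{2^M}{2p_j}\ \le\ S(2^j)\ \le\ (1+M\ln3)\,\frac{2^M}{p_j}.\tag{8}$$

The terms of $p_j=(2/3)^M\sum_{i\le j}\binom Mi2^{-i}$ increase up to $i=\lfloor M/3\rfloor$. For fixed $0\le\tau\le1/3$, Stirling's formula therefore gives

$$S(2^{\tau M})=3^M\,2^{(\tau-H(\tau))M\pm O(\log M)}.\tag{9}$$

Equation (8) also describes forests of nearly minimal size. Hoeffding's inequality gives $p_j\le\exp(-2(M/3-j)^2/M)$ for $j\le M/3$. If a forest of size $\kappa2^M$ has worst-case cost $t$, taking $j=\lceil\log_2t\rceil$ yields

$$\log_2t\ \ge\ \frac M3-\sqrt{\frac{M\ln(2\kappa)}2}-1.$$

Three trees attain the exponent $1/3$, and no forest of size $2^{M+o(M)}$ improves it.

## 5. Caches That Share Their Counts

We now let a query combine any cached numbers it likes, and we drop the requirement of independence. In return we require the cached statistics to be conjunctive counts. Let $\Gamma(t)$ be the number of sets $J$ with $n_J\le t$.

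**Theorem 5.** *Let $W\subseteq\Sigma$, and cache the statistics $e_w$ for $w\in W$.*

*(a) If every query is answered in at most $t$ lookups, for an integer $t\ge1$, then $|W|\ge Q/(2\Gamma(2t-1))$.*

*(b) Suppose all arities equal $k$. If every $e_q$ is a linear combination, of any length, of cached counts that differ from $q$ in at most $j$ positions, then $|W|\ge Q/\Lambda(k^j)$.*

*Proof of (a).* Fix $q$, and let $W_q$ be a set of at most $t$ cached queries that answers it. Let $\Delta(q,w)$ be the set of positions where $q$ and $w$ differ.

Choose $z$ uniformly subject to $q\in K_z$, and expand in the basis $K_z$. The vector $e_w$ has a nonzero coefficient on $e_q$ only if $w_i\in\{q_i,z_i\}$ for all $i$. This event has probability $1/n_{\Delta(q,w)}$. For every such $z$ it must occur for some $w\in W_q$, so

$$\sum_{w\in W_q}\frac1{n_{\Delta(q,w)}}\ge1.$$

It follows that

$$t\le2t-|W_q|\le\sum_{w\in W}\Bigl(\frac{2t}{n_{\Delta(q,w)}}-1\Bigr)_+.$$

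For each $w$ and $J$, exactly $n_J$ queries have $\Delta(q,w)=J$. Summing over $q$ gives

$$tQ\le|W|\sum_J(2t-n_J)_+\le2t\,|W|\,\Gamma(2t-1).$$

*Proof of (b).* Fix $z$. If $q\in K_z$ and $w$ differs from $q$ in at most $j$ positions, then $|J(w,z)|\le j$. The members of $W$ with $|J(w,z)|\le j$ therefore span the basis $K_z$, so there are at least $N$ of them. Averaging over $z$ and using (6) gives $|W|\,N\Lambda(k^j)/Q\ge N$. ∎

Suppose that all arities equal $k$ and that $t=k^j$. Part (b) covers every method that applies identity (1) recursively to depth $j$, with arbitrary sharing. The forest of Theorem 2 is such a method, and its size is optimal among them within a factor of $1+\ln Q$.

Since $\Gamma(2t-1)=\Gamma(t)\le t\Lambda(t)$ in this case, part (a) puts the same forest within a factor of $2t(1+\ln Q)$ of every set of counts. For binary attributes and fixed $\tau\le1/3$, it shows that $2^{\tau M}$ lookups require $3^M2^{-H(\tau)M-O(\log M)}$ counts. Together with the trivial bound $|W|\ge N$, this gives the last column of Table 1. As $H(0.14)<\log_2(3/2)$, any set of $2^{M+o(M)}$ counts needs more than $2^{0.14M}$ lookups for some query when $M$ is large.

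## 6. Earlier Work and Alternative Arguments

### 6.1 Which constructions were already known?

Mannila and Toivonen (1996) recover counts from Frequent Sets by inclusion–exclusion. With support 1, their cache is a product tree. Harinarayan, Rajaraman, and Ullman (1996) study which DataCube views to materialize.

The three-tree method of Section 3 is familiar in programming contests as the solution to "Snake Escaping" (Japanese Olympiad in Informatics, 2018). Ho, Bruck, and Agrawal (1998) use covering codes to exchange storage for lookups in partial-sum queries. Theorem 2 is a standard random covering argument in that spirit. What we add are the balanced tree of Theorem 1 and the lower bounds, above all Theorem 3.

### 6.2 Why not argue from minimum distance?

The lists of all $Q$ answers form a product of single-parity-check codes, with minimum distance $2^M$ (Elias, 1954). Each statistic in a basis is therefore read by at least $2^M$ queries. This gives a second, elementary proof of the lower bound in Theorem 1. Gál and Miltersen (2007) use error-correction properties in a related way for structures with very little redundancy.

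An average cannot settle the question for forests, because each member serves only its cheap queries. Three trees already beat the average, since $2^{1/3}<4/3$. Theorem 3 controls the cheap queries even when they are an exponentially small fraction of the whole.

### 6.3 Why not allow arbitrary caches?

Theorem 4 restricts how statistics are combined, and Theorem 5 restricts which statistics are stored. Removing both restrictions leads to general static linear data structures. There, the standard bound at size $S$ has order $\log(Q/N)/\log(S/N)$, which is only $O(M)$ once $S\ge2N$. Dvir, Golovnev, and Weinstein (2019) discuss this bound. They show that even a sufficiently large polylogarithmic lower bound at size $(1+\varepsilon)N$ would yield new semi-explicit rigid matrices. We claim no bound in that general model.

## 7. Discussion

### 7.1 What about nonlinear query procedures?

They do not help if the statistics are fixed and rational-valued and the number of records is unbounded. Consider a deterministic, possibly adaptive procedure that is correct on all datasets. Run it on the dataset containing every record $L$ times.

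Suppose the statistics it reads do not span $e_q$. Then some integer vector $y$ is orthogonal to them but not to $e_q$. There are finitely many subsets of the cache, so we may choose $L$ larger than the absolute entries of one such $y$ for each subset. Adding $y$ to the multiplicities then gives a dataset with the same readings and a different answer, a contradiction.

### 7.2 What about datasets with missing records?

With few records, a scan can be cheaper than any of these methods, and we do not determine the best cache in that regime.

Theorems 3 and 4 do apply to any subset of attributes on which all combinations occur, provided that answers are linear identities holding record by record. Regard statistics as weight vectors on the actual records. The queries on that subset span a copy of the corresponding space $V$. In Lemma 1 below, start from a subset of the extended basis that resolves this copy. The rest of the proof is unchanged.

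### 7.3 What about running time?

**Count** takes $O(M)$ steps per lookup. In a forest we must also find a suitable tree.

For binary attributes, apply Theorem 2 separately to the two halves of the attributes, and use all concatenations of the chosen strings. Two tables of at most $3^{\lceil M/2\rceil}$ entries then identify the tree for each query. This attains the size in (9) with $O(M2^{\tau M})$ word operations per count. Adding one ordinary *AD*tree keeps Moore and Lee's fast contingency tables and at most doubles the number of cached counts.

### 7.4 What remains open?

We do not know whether free sharing of counts improves the exponent in (9). With $2^{M+o(M)}$ counts, the best lookup exponent lies between $0.14$ and $1/3$. Any improvement on $1/3$ must fail to be a forest, by Theorem 4. It must also use cached counts that differ from the query in at least $(1/3-o(1))M$ positions, by Theorem 5(b).

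## Appendix A: Proof of Theorem 3

Call a map $\pi:\Sigma\to\Sigma$ *sequential* if, for every $i$, the symbol $\pi(z)_i$ differs from $z_i$ and depends only on $z_1,\dots,z_i$.

### Matching statistics to queries one attribute at a time

**Lemma 1.** *Let $B'$ be a basis of $V$. There are sequential maps $\pi_b$, one for each $b\in B'$, such that for every $z$:*

1. *the map $b\mapsto\pi_b(z)$ is a bijection from $B'$ to $K_z$;*
2. *the statistic $b$ has a nonzero coefficient in the expansion of $e_{\pi_b(z)}$.*

*Proof.* Say that $D\subseteq B'$ *resolves* a subspace $U$ if taking the coefficients on $D$ is an isomorphism from $U$ to $\mathbb F^D$.

Suppose that $D$ resolves $U=U_1\oplus\dots\oplus U_n$. We claim that $D$ has a partition into sets $D_r$ such that $D_r$ resolves $U_r$. This is the linear case of an exchange theorem of Greene and Magnanti (1975), and we include its short proof.

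List bases of $U_1,\dots,U_n$, and take their coefficients on $D$ as the rows of a square matrix. The matrix is nonsingular. By Laplace expansion, its determinant is a signed sum of products of $n$ minors, with one product for each ordered partition of $D$ satisfying $|D_r|=\dim U_r$. Some product is nonzero, and its partition proves the claim.

For a string $u=u_1\dots u_i$ of symbols, put

$$U_u=e_{u_1}\otimes\dots\otimes e_{u_i}\otimes V_{i+1}\otimes\dots\otimes V_M.$$

For $i<M$ and every symbol $z_{i+1}\in\Sigma_{i+1}$, we have

$$U_u=\bigoplus_{s\in\Sigma_{i+1}\setminus\{z_{i+1}\}}U_{us}.\tag{10}$$

For every prefix $z_1\dots z_i$ we now construct a partition of $B'$. Its parts $D_u$ are indexed by the strings $u$ of length $i$ that differ from the prefix in every position, and $D_u$ resolves $U_u$.

For $i=0$ the only part is $B'$, which resolves $V$. Given the partition for $z_1\dots z_i$ and a next symbol $z_{i+1}$, split each $D_u$ by applying the claim to (10). Fix one such refinement for each extended prefix.

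For $i=M$, each $U_q$ is the line spanned by $e_q$. Its part is thus a single statistic $b$, which has a nonzero coefficient in $e_q$. Set $\pi_b(z)=q$. Properties 1 and 2 follow. The partitions are nested, so the first $i$ symbols of $\pi_b(z)$ are determined by $b$ and $z_1,\dots,z_i$. ∎

### How concentrated a sequential map can be

**Lemma 2.** *Let $\pi$ be sequential, and let $x(q)=|\pi^{-1}(q)|/N$. For every convex function $h:[0,\infty)\to\mathbb R$ with $h(0)=0$,*

$$\sum_{q}h(x(q))\le\sum_{J\subseteq\{1,\dots,M\}}h(1/n_J).$$

*Proof.* We use induction on $M$, for all $h$ simultaneously. When $M=0$, both sides equal $h(1)$.

Let $M\ge1$ and $n=n_1$. Fixing $z_1=s$ determines the first output symbol $\varphi(s)\ne s$. It also determines a sequential map on the remaining attributes. Let $x_s$ be the function associated with that map, normalized by $N/n$. Then

$$x(vq')=\frac1n\sum_{s:\ \varphi(s)=v}x_s(q')\qquad(v\in\Sigma_1).$$

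Put $m_v=|\varphi^{-1}(v)|$ and

$$G(y)=\sum_{J\subseteq\{2,\dots,M\}}h(y/n_J).$$

Suppose $m_v>0$. Apply Jensen's inequality, and then the induction hypothesis for the convex function $y\mapsto h(m_vy/n)$. This gives

$$\sum_{q'}h(x(vq'))\le\frac1{m_v}\sum_{s:\ \varphi(s)=v}\ \sum_{q'}h\Bigl(\frac{m_v}n\,x_s(q')\Bigr)\le G(m_v/n).$$

If $m_v=0$, the first and last expressions are both zero.

The $n+1$ nonnegative numbers $m_v$ sum to $n+1$. Each is at most $n$, because $\varphi(v)\ne v$. They are therefore majorized by $(n,1,0,\dots,0)$. Sums of a convex function respect majorization (Hardy, Littlewood, & Pólya, 1934), and $G$ is convex with $G(0)=0$. Hence

$$\sum_vG(m_v/n)\le G(1)+G(1/n)=\sum_{J\subseteq\{1,\dots,M\}}h(1/n_J).\qquad∎$$

### The inequality

Extend $B$ to a basis $B'$ and take the maps of Lemma 1. Put

$$x_b(q)=|\pi_b^{-1}(q)|/N,\qquad h(y)=(Ty-1)_+.$$

A query $q$ lies in $K_z$ for exactly $N$ strings $z$. For each of them it is matched with exactly one statistic. Thus $\sum_{b\in B'}x_b(q)=1$.

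Suppose that $B$ spans $e_q$, and let $B_q\subseteq B$ be the support of its expansion. By independence, this is also its support in $B'$, and $|B_q|=\mathrm{cost}_B(q)$. Property 2 gives $x_b(q)=0$ for $b\notin B_q$. Therefore

$$T-\mathrm{cost}_B(q)=\sum_{b\in B_q}\bigl(Tx_b(q)-1\bigr)\le\sum_{b\in B}h(x_b(q)).$$

The last sum is nonnegative, so it bounds $(T-\mathrm{cost}_B(q))_+$. This remains true when the cost is infinite. Summing over $q$ and applying Lemma 2 to each $b\in B$ proves (7).

For a product tree, (5) makes the left side of (7) equal to $\sum_J(N/n_J)(T-n_J)_+$. This equals the right side, since $|K_z|=N$. ∎

## Appendix B: Building the Balanced Tree

We choose the omitted symbols one level at a time. Let $t_i$ be the largest cost of a query on the first $i$ attributes, in the tree built to depth $i$. Thus $t_0=1$. Put

$$\rho_i=\frac{2n_i}{n_i+1},\qquad P_i=\prod_{j\le i}\rho_j,\qquad Q_i=\prod_{j\le i}(n_j+1).$$

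Given the tree to depth $i-1$, choose each new $z(\beta)$ independently and uniformly from $\Sigma_i$.

Let $q$ be a query of length $i-1$ and cost $c$, and let $s\in\Sigma_i$. The cost of $qs$ is $c+(n_i-1)X$, where $X$ counts the nodes in the expansion of $q$ that omit $s$. The variable $X$ is $\mathrm{Binomial}(c,1/(n_i+1))$. Hoeffding's (1963) inequality, $\Pr[X\ge\mathbb EX+a]\le e^{-2a^2/c}$, gives

$$\Pr\Bigl[X\ge\frac c{n_i+1}+\sqrt{c\ln Q_i}\Bigr]\le Q_i^{-2}.$$

There are $Q_i\ge3$ queries $qs$, so some choice avoids all these events. For that choice,

$$t_i\le\rho_it_{i-1}+k\sqrt{t_{i-1}\ln Q_i}\le\Bigl(\sqrt{\rho_it_{i-1}}+\frac k2\sqrt{\ln Q_i}\Bigr)^2.$$

Take square roots, divide by $\sqrt{P_i}$, and sum over $i$. Since $P_i\ge(4/3)^i$ and $Q_i\le(k+1)^i$, we obtain

$$\sqrt{t_M/P}\le1+\frac k2\sqrt{\ln(k+1)}\,\sum_{i\ge1}\sqrt i\,(3/4)^{i/2}.$$

The series converges, so $t_M=O(k^2\log k)\cdot P$. This completes the proof of Theorem 1. ∎

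The shape of the tree does not depend on the data, and each omitted symbol takes the place of an MCV field. Given the shape, the counts can be filled in from the plain table in $O(MN)$ operations. Pass $i$ considers each node $\beta$ of length $i-1$ and each assignment of values to the attributes after $i$. It uses (1) to replace the counts for the $n_i$ values by the counts for the $n_i$ retained symbols.
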